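\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sl}{\mathbb S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{\bf Complex zeros of bosonic partition functions:\\
a sharp threshold at the hard edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bosonic partition function is the average of a product of $M$ inverse
characteristic polynomials of a random matrix. We ask whether it can vanish when
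the masses are independent complex numbers off the spectrum. At the hard edge of
the chiral unitary ensemble with index $\nu$ it is a determinant of Macdonald
functions, and we prove that it has no such zero if and only if $M\le2$ or
$|\nu|\le3/2$. The same criterion holds on the microscopic scale, at large matrix
size $N$, for every fixed confining polynomial potential. In the Jacobi ensemble
with weight $x^a(1-x)^b$ the threshold is exact at finite $N$: for
$3\le M\le 2N+\min(a,1)+\min(b,1)$ there are no zeros if and only if
$a,b\le3/2$. One consequence is that a complex rational function of degree $n$
agrees with $\log z$, or with $z^a$ for $0<|a|<1$, at no more than $2n+1$ points
of the slit plane.
\end{abstract}

\section{Introduction}\label{intro}

Inverse characteristic polynomials enter Random Matrix Theory whenever resolvents
are to be generated by differentiation. In the application to Quantum
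Chromodynamics (QCD) each of them represents a bosonic quark flavor, and their
average is the partition function of a theory with a noncompact Goldstone
manifold \cite{DV,SV}. For unitary invariant ensembles Fyodorov and Strahov
\cite{FS} expressed this average as a determinant of Cauchy transforms of
orthogonal polynomials. Akemann and Fyodorov \cite{AF} showed that these
transforms, suitably weighted, inherit the recursion and the differential
equation of the polynomials. From this they deduced that the hard edge limit is
universal, which Vanlessen then proved rigorously \cite{V1,V2}. The limiting
partition function is a determinant of Macdonald functions $K_\nu$ \cite{SV,FA}.

It is remarked in \cite{AF} that positivity of the partition function restricts
the masses, whereas the determinant formulas do not. One would like to know what
survives of positivity when the masses are released. \emph{Can the bosonic
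partition function vanish anywhere off the spectrum?} This is a question of
Lee--Yang type \cite{LY}. Its answer decides whether the free energy and all
normalized expectation values are holomorphic in the masses. Fermionic partition
functions are polynomials and always have zeros, see e.g.\ \cite{HJV}. In the
bosonic case nothing forces a zero to exist. Nor is there an evident obstruction,
because with many flavors the phase of the integrand winds many times.

The earlier results known to us concern few flavors or special masses. For one
flavor the absence of zeros is Macdonald's theorem that $K_\nu$ does not vanish
in the right half plane \cite[\S15.7]{Wat}. Two equal masses lead to a Tur\'an
expression in $K_\nu$, which belongs to a family recently shown by Newton and
Zeng to have no zeros there \cite{NZ}. At finite $N$ the question is that of
normality in multipoint Pad\'e approximation. For nodes symmetric about the real
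axis, normality follows from positivity \cite{GL}. For the Chebyshev weights it
follows from the explicit Bernstein--Szeg\H{o} formulas \cite[\S2.6]{Sz}. For
Jacobi-type weights Baratchart and Yattselev \cite{BY} obtain it at large degree,
for node sequences that stay away from the support and satisfy a weakened
symmetry condition.

Here we answer the question completely at the hard edge, for any number of
flavors and with no symmetry imposed on the masses. With one or two flavors there
is never a zero. With three or more there is none if $|\nu|\le3/2$, and there are
zeros if $|\nu|>3/2$. In QCD with $N_f$ massless sea quarks and topological
charge $Q$ one has $\nu=N_f+|Q|$, so the first alternative reads $N_f+|Q|\le1$.
In the Jacobi ensemble, which has two hard edges, the same threshold holds at
every finite $N$ for up to about $2N$ flavors.

Our tool is a property of the Cauchy transforms that appears when they are
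continued through the spectrum, as functions of the mass rather than of its
square. Their jump at mass $-t$ is then proportional to their value at $+t$. A
zero of the partition function therefore yields a solution of a homogeneous
integral equation with the Carleman kernel $1/(t+m)$. The masses enter this
equation only through a Blaschke product, whose modulus is below one however many
masses there are. We exclude solutions by comparing with an explicit positive
function. Several ingredients have precedents. The jump relation for $K_\nu$
underlies its Stieltjes representation \cite{Boyd}. Hankel operators and Blaschke
products are central in \cite{BY}, and Hankel operators are used for Jacobi and
Bessel determinants in \cite{Eh}. The comparison is a form of the standard ground
state substitution.

Sect.~\ref{defs} fixes the notation and states the results. Sect.~\ref{finite}
develops the integral equation and treats finite $N$, including the consequences
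for rational interpolation. The microscopic limit and its universality are the
subject of sect.~\ref{hard}. Open questions are collected in sect.~\ref{con}.

\section{Definitions and results}\label{defs}

Let $H$ be a positive $N\times N$ random matrix whose eigenvalues have a density
proportional to $\Delta(x)^2\prod_iw(x_i)$, where
$\Delta(x)=\prod_{i<j}(x_j-x_i)$. In the chiral unitary ensemble
$H=W^\dagger W$. We write
\[
 D_N[f]=\det\Big[\int_0^\infty x^{j+k}f(x)\,dx\Big]_{j,k=0}^{N-1},\qquad D_0=1,
 \qquad \Omega(x)=\prod_{j=1}^M(x+z_j).
\]
By Heine's formula the bosonic partition function with $M\ge1$ flavors is
\begin{equation}\label{KN}
 \cK_N(z_1,\dots,z_M)=\Big\langle\prod_{j=1}^M\det(z_j+H)^{-1}\Big\rangle
 =\frac{D_N[w/\Omega]}{D_N[w]} .
\end{equation}
The $z_j=m_j^2$ are the squared masses. The map $m\mapsto m^2$ takes
\[
 \HH=\{m:\re m>0\}\qquad\text{onto}\qquad \Sl=\C\setminus(-\infty,0],
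\]
so $\HH^M$ is the whole set of masses off the spectrum. Powers and logarithms
are principal.

Let $\pi_n$ be the monic orthogonal polynomials for $w$, with squared norms
$f_n$, and let
\[
 h_n(z)=\int_0^\infty\frac{\pi_n(x)w(x)}{x+z}\,dx
\]
be their Cauchy transforms. For $M\le N$ one has, up to a nonzero constant
\cite{FS},
\begin{equation}\label{FS}
 \cK_N\ \propto\ \det\big[h_{N-M+k-1}(z_j)\big]_{j,k=1}^M\big/\Delta(z).
\end{equation}
At a hard edge with $w\sim x^\nu$ the microscopic limit of \eqref{FS} is
proportional to $\prod_jm_j^\nu\,\cZ_\nu$ \cite{SV,FA,AF}, where
\begin{equation}\label{Z}
 \cZ_\nu(m_1,\dots,m_M)=\frac{\det[\phi_{k-1}(m_j)]_{j,k=1}^M}{\Delta(m^2)},
 \qquad \phi_k(m)=m^kK_{\nu+k}(m).
\end{equation}
This function is holomorphic on $\HH^M$, including at coinciding masses, for
every real $\nu$.

\begin{theorem}\label{T1}
Let $\nu\in\R$ and $M\ge1$. The function $\cZ_\nu$ has no zero in $\HH^M$ if and
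only if $M\le2$ or $|\nu|\le3/2$.
\end{theorem}

\begin{theorem}\label{T2}
Let $w(x)=x^a(1-x)^b$ on $(0,1)$, with $a,b>-1$, and let $N\ge1$. Consider
$\cK_N$ on $(\C\setminus[-1,0])^M$.
\begin{enumerate}
\item[(i)] It has no zero if $\max(a,b)\le3/2$ and
\begin{equation}\label{Mrange}
 M\le 2N+\min(a,1)+\min(b,1).
\end{equation}
\item[(ii)] It has zeros if $\max(a,b)>3/2$ and $M\ge3$. It has zeros for all
$a,b$ if $M\ge2N+3$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
Let $w(x)=x^\nu e^{-V(x)}$ on $(0,\infty)$, where $\nu>-1$ and $V$ is a fixed
nonconstant real polynomial with positive leading coefficient. Fix $M$, put
$n=N-\lceil M/2\rceil$, and let $\epsilon_n$ be the hard edge scale recalled in
sect.~\ref{univ}. If $M\le2$ or $\nu\le3/2$, each compact subset of $\HH^M$ is
free of zeros of $\cK_N(\epsilon_nm_1^2,\dots,\epsilon_nm_M^2)$ for all large
$N$. Otherwise some compact subset contains zeros for all large $N$.
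\end{theorem}

We use Hurwitz's theorem in the following form: on a domain in $\C^M$, a locally
uniform limit of zero-free holomorphic functions is zero-free or identically
zero. A first application is to the decoupling of a heavy flavor. As
$\mu\to+\infty$ we have, locally uniformly,
\begin{equation}\label{dec}
 \mu^N\cK_N(z,\mu)\to\cK_N(z),\qquad
 \frac{\mu^M}{K_{\nu+M}(\mu)}\,\cZ_\nu(m,\mu)\to\cZ_\nu(m),
\end{equation}
where $z$ and $m$ have $M$ components. The second limit follows by expanding the
determinant along its last row. It shows inductively that $\cZ_\nu\not\equiv0$,
while $\cK_N>0$ at positive arguments. Hence \emph{zeros for $M$ flavors imply
zeros for any larger number of flavors}.

For a function $\Phi$ let $\cD_M[\Phi](z_1,\dots,z_M)$ be the determinant of the
first $M$ functions of the list $1,\Phi,z,z\Phi,z^2,z^2\Phi,\dots$ at the points
$z_j$, divided by $\Delta(z)$. Adding a constant to $\Phi$ does not change it.
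The recursion $\phi_{k+1}=m^2\phi_{k-1}+2(\nu+k)\phi_k$ gives
\begin{equation}\label{ZD}
 \cZ_\nu=\cD_M[\Phi_\nu]\,\prod_{j=1}^MK_\nu(m_j),\qquad
 \Phi_\nu(m^2)=\frac{mK_{\nu+1}(m)}{K_\nu(m)} .
\end{equation}
Here $K_\nu\ne0$ on $\HH$ by Macdonald's theorem. Since $K_{-\nu}=K_\nu$ and
$\Phi_{-\nu}=\Phi_\nu-2\nu$, we have $\cZ_{-\nu}=\cZ_\nu$. Standard formulas for
Bessel functions are taken from \cite{Wat}.

\section{An integral equation for Cauchy transforms and the zeros at finite $N$}
\label{finite}

\subsection{A comparison lemma}

For a function $g$ on $\Sl$ denote its jump by $[g](t)=g(-t+i0)-g(-t-i0)$, $t>0$.
Choose $s,s'\in(0,1)$ with $\kappa=s+s'-1\ge0$, and set
\begin{equation}\label{g0}
 g_0(m)=m^{-s}(1+m)^\kappa,\qquad
 \Lambda(t)=\Big|\frac{1-t}{1+t}\Big|^\kappa\times
 \begin{cases}\sin\pi s,&t<1,\\ \sin\pi s',&t>1.\end{cases}
\end{equation}
Then $[g_0]=-2i\Lambda g_0$. The lemma says that the coefficient in this relation
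cannot be reduced in modulus.

\begin{lemma}\label{L}
Let $g$ be holomorphic in $\Sl$ and continuous up to each side of $(-\infty,0)$.
Put $G=g/g_0$ and assume:
\begin{enumerate}
\item[(a)] $G$ is bounded in $\Sl$ near $0$ and near $\infty$;
\item[(b)] on the positive axis $G(t)=G_0+O(t^\gamma)$ as $t\to0$ and
$G(t)=G_\infty+O(t^{-\gamma'})$ as $t\to\infty$, where $\gamma>\max(0,2s-1)$ and
$\gamma'>\max(0,2s'-1)$;
\item[(c)] $[g](t)=-2i\Lambda(t)\beta(t)g(t)$ with $|\beta(t)|<1$, for almost all
$t>0$.
\end{enumerate}
Then $g\equiv0$.
\end{lemma}

\begin{proof}
Both $g_0$ and $g$ are $O(|m|^{-s})$ at $0$ and $O(|m|^{s'-1})$ at $\infty$. With
$\sigma=\Lambda g_0/\pi$, which is positive for $t\ne1$, Cauchy's formula on a
keyhole contour gives
\begin{equation}\label{inteq}
 g_0(m)=\int_0^\infty\frac{\sigma(t)}{t+m}\,dt,\qquad
 g(m)=\int_0^\infty\frac{\sigma(t)\beta(t)G(t)}{t+m}\,dt .
\end{equation}
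Let $u=|G|$ on the positive axis. For $m>0$ take absolute values in the second
equation, and write $|g(m)|=u(m)g_0(m)$ by means of the first. This yields
\[
 \int_0^\infty\frac{\sigma(t)\,(1-|\beta(t)|)\,u(t)}{t+m}\,dt\ \le\
 \int_0^\infty\frac{\sigma(t)\,(u(t)-u(m))}{t+m}\,dt .
\]
Multiply by $\sigma(m)$ and integrate over $m>0$. The integrand on the right
becomes antisymmetric in $t$ and $m$. If it is absolutely integrable, the right
side therefore vanishes. Then $u=0$ almost everywhere, and so $g\equiv0$.

To check integrability, note that $\sigma(t)\le Ct^{-s}$ for $t<1$, that
$\sigma(t)\le Ct^{s'-1}$ for $t>1$, and that $u$ is bounded. For $t,m<1$ the
integrand is at most $C(tm)^{-s}(t+m)^{\gamma-1}$ in modulus. This is integrable
because $s<1$ and $\gamma>2s-1$. For $t,m>1$ the substitution
$(t,m)\to(1/t,1/m)$ gives the same bound with $s'$ and $\gamma'$. For $m<1<t$ the
bound $Cm^{-s}t^{s'-2}$ suffices, and the region $t<1<m$ is symmetric.
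\end{proof}

In both applications the masses enter $\beta$ only through the Blaschke product
\begin{equation}\label{B}
 B(t)=\prod_{j=1}^M\frac{m_j-t}{m_j+t},\qquad |B(t)|<1\quad\text{for }t>0,\
 m_j\in\HH .
\end{equation}

\subsection{The Jacobi Unitary Ensemble}

In the eigenvalue integral for $w=x^a(1-x)^b$ substitute $x=y/(1+y)$. In this
subsection define $m_j\in\HH$ by $m_j^2=z_j/(1+z_j)$. Then $\cK_N$ equals a
positive constant times $\prod_j(1+z_j)^{-N}D_N[\omega]$, where
\begin{equation}\label{omega}
 \omega(y)=\frac{y^a(1+y)^{-c}}{\prod_{j=1}^M(y+m_j^2)},\qquad c=2N+a+b-M .
\end{equation}
Theorem~\ref{T2}(i) is thus contained in the following statement.

\begin{proposition}\label{P1}
If $-1<a,b\le3/2$ and \eqref{Mrange} holds, then $D_N[\omega]\ne0$ on $\HH^M$.
\end{proposition}

\begin{proof}
We may assume $a,b<3/2$. The endpoint values then follow by Hurwitz's theorem,
since $D_N[\omega]>0$ for positive masses. Take
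\[
 s=\max(a,1)-\tfrac12,\qquad s'=\max(b,1)-\tfrac12 .
\]
Then $s,s'\in[\frac12,1)$, and
\begin{equation}\label{ineq}
 |\cos\pi a|\le\sin\pi s,\qquad |\cos\pi b|\le\sin\pi s',\qquad c\ge\kappa\ge0 .
\end{equation}
The inequality $c\ge\kappa$ is exactly \eqref{Mrange}.

Suppose $D_N[\omega]=0$. There is then a polynomial $q\ne0$ of degree less than
$N$ such that $\psi=q\omega$ satisfies $\int_0^\infty y^k\psi\,dy=0$ for
$0\le k<N$. For $m\in\HH$ define
\[
 R(m)=\int_0^\infty\frac{\psi(y)}{y+m^2}\,dy,\qquad
 g(m)=m^{\frac12-a}(1+m)^c\,R(m)\prod_{j=1}^M(m_j+m).
\]
We verify the hypotheses of Lemma~\ref{L}.

\emph{Continuation.} By the Sokhotski--Plemelj formula $R$ continues across the
imaginary axis into the quadrants $\re m<0$, $\pm\im m>0$ as
\begin{equation}\label{cont}
 R(m)=R(-m)\mp2\pi i\,\psi(-m^2).
\end{equation}
In these quadrants $(-m^2)^a=m^a(-m)^a$, $(1-m^2)^{c}=(1+m)^{c}(1-m)^{c}$ and
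$m^{1/2}=\pm i(-m)^{1/2}$. In both of them we therefore find
\begin{equation}\label{left}
 g(m)=m^{\frac12-a}(1+m)^c\,R(-m)\prod_j(m_j+m)
 +\frac{2\pi\,(-m)^{a+\frac12}\,q(-m^2)}{(1-m)^c\prod_j(m_j-m)} .
\end{equation}
The last term is holomorphic in the whole left half plane. Hence $g$ is
holomorphic in $\Sl$, and it is continuous up to each side of the cut because
$c\ge0$.

\emph{Jump.} Only the factor $m^{1/2-a}(1+m)^c$ in \eqref{left} is discontinuous.
Consequently
\[
 [g](t)=2i\,\Big|\frac{1-t}{1+t}\Big|^cB(t)\,g(t)\times
 \begin{cases}\cos\pi a,&t<1,\\ \cos\pi(a-c)=(-1)^M\cos\pi b,&t>1.\end{cases}
\]
Together with \eqref{B} and \eqref{ineq} this gives (c).

\emph{Behavior at the ends.} The function $\psi$ is holomorphic in a thin sector
around the positive axis. There it is $O(|y|^a)$ at $0$ and $O(|y|^{-N-1-b})$ at
$\infty$. Turn the ray of integration by a small angle, upwards if $\im m\ge0$
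and downwards otherwise. On the new ray $|y+m^2|\ge C^{-1}(|y|+|m|^2)$. It
follows that, uniformly in $\re m\ge0$ as $m\to0$,
\begin{equation}\label{Rest}
 R(m)=\begin{cases}O\big(|m|^{a-|a|}\log(1/|m|)\big),&a<1,\\
 \mathrm{const}+O\big(|m|^2\log(1/|m|)\big),&a\ge1.\end{cases}
\end{equation}
Since $(y^N-(-m^2)^N)/(y+m^2)$ is a polynomial of degree $N-1$ in $y$,
orthogonality gives
\[
 (-1)^Nm^{2N+2}R(m)=m^2\int_0^\infty\frac{y^N\psi(y)}{y+m^2}\,dy
 =\int_0^\infty\frac{\eta^{-N-1}\psi(1/\eta)}{\eta+m^{-2}}\,d\eta .
\]
The last numerator is $O(|\eta|^b)$ at $0$. So as $m\to\infty$ the function
$m^{2N+2}R(m)$ obeys \eqref{Rest} with $(a,m)$ replaced by $(b,1/m)$. Now
\[
 G(m)=m^{\max(a,1)-a}(1+m)^{c-\kappa}\prod_j(m_j+m)\cdot R(m),
\]
and at infinity the factor in front of $R$ is
$m^{2N+2}(1/m)^{\max(b,1)-b}(1+O(1/m))$.

If $a<1$, condition (b) holds at the origin with $G_0=0$ and
$\gamma=(1-|a|)/2>0=2s-1$. If $a\ge1$, it holds with $\gamma=1>2s-1$. The same
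applies at infinity with $b$ in place of $a$. These estimates give (a) in the
right half plane, and also for the first term of \eqref{left}. The second term is
$O(|m|^{a+1/2})$ at $0$ and $O(|m|^{-b-3/2})$ at $\infty$. It is thus $O(|g_0|)$
at both ends, because $a,b>-1$ and $s,s'\ge\frac12$.

Lemma~\ref{L} now gives $R\equiv0$. By \eqref{cont} $\psi\equiv0$, which
contradicts $q\ne0$.
\end{proof}

\subsection{How zeros arise}

Two masses that approach the spectrum from opposite sides pinch the contour of
integration. This adds to the weight an atom, whose strength can be any complex
number with positive real part. A third mass rotates the phase of the atom
relative to the remaining weight. Near the origin the rotation can exceed $\pi/2$
once $\nu>3/2$, and the two contributions can then cancel.

\begin{proposition}\label{P2}
Let $\nu>3/2$, $N\ge1$ and $M=3$. Let $w(x)=x^\nu v(x)\ge0$, where $v$ is $C^1$
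on some interval $[0,x_0]$, $v(0)>0$, and
$\int_0^\infty(1+x)^{2N-5}w\,dx<\infty$. Then $D_N[w/\Omega]$ vanishes at
nonreal points $z_1,z_2,z_3$ arbitrarily close to the origin.
\end{proposition}

\begin{proof}
Fix a nonreal $z_3$ and put $z_{1,2}=-t\pm it^\nu u$ with $t>0$ and $u\in\HH$.
Then $(x+z_1)(x+z_2)=(x-t)^2+t^{2\nu}u^2$. For $u$ in a compact subset of $\HH$
the modulus of this expression is at least $C^{-1}((x-t)^2+t^{2\nu})$. We claim
that, as $t\to0$, locally uniformly in $u$ and for $0\le k\le2N-2$,
\begin{equation}\label{pinch}
 \int_0^\infty\frac{x^kw}{\Omega}\,dx\ \longrightarrow\
 \mu_k+\delta_{k0}\,\frac{\pi v(0)}{u z_3},\qquad
 \mu_k=\int_0^\infty\frac{x^{k-2}w(x)}{x+z_3}\,dx .
\end{equation}
In the region $|x-t|\ge t/2$ we have $|x-t|\ge x/3$, so it contributes $\mu_k$ by
dominated convergence. In the remaining region put $\varphi(x)=x^kv(x)/(x+z_3)$
and write $x^\nu\varphi(x)=t^\nu\varphi(t)+O(t^{\nu-1}|x-t|)$. The error
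contributes $O(t^{\nu-1}\log(1/t))$. After the substitution $x=t+t^\nu\xi$ the
main term tends to $\varphi(0)\int_\R(\xi^2+u^2)^{-1}d\xi=\pi\varphi(0)/u$. This
proves \eqref{pinch}.

Let $A=\det[\mu_{j+k}]_{j,k=0}^{N-1}$, and let $A_1=D_{N-1}[w/(x+z_3)]$ be the
cofactor of $\mu_0$. By \eqref{pinch},
\begin{equation}\label{Dlim}
 D_N[w/\Omega]\ \longrightarrow\ A+\frac{\pi v(0)}{uz_3}\,A_1 .
\end{equation}
If $A_1\ne0$ and $\re(z_3A/A_1)<0$, the limit has a simple zero at some
$u\in\HH$. Hurwitz's theorem then gives a zero of $D_N[w/\Omega]$ for every small
$t$.

To find such a $z_3$, let $z_3\to0$ along a ray $\arg z_3=\theta\in(0,\pi)$. The
$\mu_k$ with $k\ge1$ have finite limits, and $A_1\to D_{N-1}[w/x]>0$. If $\nu>2$,
then $A\to D_N[w/x^3]>0$ as well. If $\nu\le2$, then $A=\mu_0A_1+O(1)$, where
\[
 \mu_0\sim\frac{\pi v(0)}{\sin\pi(\nu-1)}\,z_3^{\nu-2}\quad(\nu<2),\qquad
 \mu_0\sim v(0)\log\frac1{|z_3|}\quad(\nu=2).
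\]
In all cases $\arg(z_3A/A_1)\to\theta\min(\nu-1,1)$. Because $\nu>3/2$, this
limit lies in $(\pi/2,\pi)$ when $\theta$ is close to $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(ii)]
The first assertion follows from Proposition~\ref{P2} and \eqref{dec}. If it is
$b$ that exceeds $3/2$, first apply the reflection $x\to1-x$, $z\to-1-z$.

For the second assertion it suffices to take $M=2N+3$. Choose
$0<t_0<\dots<t_N<1$. Place $2N+2$ of the arguments at $-t_l\pm i\delta u_l$, with
$u_0=1+i$ and $u_1=\dots=u_N=1$, and call the last argument $\zeta$. As
$\delta\to0$ the moments of $\delta w/\Omega$ tend to those of $N+1$ atoms at the
points $t_l$. Their strengths are $c_l/(u_l(t_l+\zeta))$, where
$c_l=\pi w(t_l)/\prod_{k\ne l}(t_l-t_k)^2>0$. By Heine's formula, locally
uniformly in $\zeta\notin[-1,0]$,
\[
 \delta^ND_N[w/\Omega]\ \longrightarrow\
 \prod_{l=0}^N\frac{c_l}{u_l(t_l+\zeta)}\ \sum_{l=0}^Nd_l\,u_l\,(t_l+\zeta),
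 \qquad d_l=\frac{\Delta\big((t_k)_{k\ne l}\big)^2}{c_l}>0 .
\]
The limit vanishes at $\zeta=-(\sum_ld_lt_l+id_0t_0)/(\sum_ld_l+id_0)$. This
point is not real, since $t_0<\sum_ld_lt_l/\sum_ld_l$. Hurwitz's theorem
completes the proof.
\end{proof}

\subsection{Rational interpolation}

Proposition~\ref{P1} has consequences that make no reference to random matrices.
Zeros and nodes are counted with multiplicity, and coefficients are complex.

\begin{corollary}
\begin{enumerate}
\item[(i)] Let $f(z)=\log z$, or $f(z)=z^a$ with $a$ real and $0<|a|<1$. If $r$
is a rational function of degree at most $n$, then $f-r$ has at most $2n+1$ zeros
in $\Sl$.
\item[(ii)] Let $f(z)=\int_0^1x^a(1-x)^b(x+z)^{-1}dx$ with $-1<a,b\le3/2$ and
$a+b\ge0$. For any $2N$ nodes in $\C\setminus[-1,0]$ there is a rational function
of type $(N-1,N)$ that interpolates $f$ at all of them.
\end{enumerate}
\end{corollary}

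\begin{proof}
(i) Put $N=n+1$ and $r=p/q$ with $\deg p,\deg q<N$. Suppose that $f-r$ vanishes
at $z_1,\dots,z_{2N}\in\Sl$. For $0\le k<N$ the function $z^k(qf-p)/\Omega(-z)$
is holomorphic in $\Sl$. Integrate it over a keyhole contour. The two circles
contribute nothing in the limit, so
$\int_0^\infty y^kq(-y)y^a\,\Omega(y)^{-1}dy=0$, with $a=0$ for the logarithm.
Thus $D_N[y^a/\Omega]=0$. This contradicts Proposition~\ref{P1} with $b=-a$,
$M=2N$ and $c=0$.

(ii) Here \eqref{Mrange} holds for all $M\le2N$. By Theorem~\ref{T2}(i) there is
a monic polynomial $q$ of degree $N$ that is orthogonal to all lower degrees with
respect to $w/\Omega$. The function
\[
 p(z)=q(-z)f(z)-\Omega(-z)\int_0^1\frac{q(x)w(x)}{\Omega(x)(x+z)}\,dx
\]
is a polynomial, because $x+z$ divides $q(-z)\Omega(x)-\Omega(-z)q(x)$. The
integral is $O(z^{-N-1})$ at infinity, so $\deg p<N$. Therefore $p(z)/q(-z)$
interpolates $f$, unless $q(-z_j)=0$ for some $j$. In that case $q/(x+z_j)$,
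which has degree $N-1$, would be orthogonal to all degrees below $N$ with respect
to $(x+z_j)w/\Omega$. This contradicts Theorem~\ref{T2}(i) with $M=2N-1$.
\end{proof}

\section{The hard edge and universality}\label{hard}

The first two subsections prove Theorem~\ref{T1}. Since $\cZ_{-\nu}=\cZ_\nu$, we
take $\nu\ge0$ in both.

\subsection{Any number of flavors for $\nu\le3/2$}

Let $0\le\nu<3/2$ and suppose that $\cZ_\nu(m_1,\dots,m_M)=0$ at a point of
$\HH^M$. We have $\Delta(m^2)=\Delta(m)\prod_{j<k}(m_j+m_k)$, and
$\det[\phi_{k-1}(m_j)]/\Delta(m)$ is the determinant of the divided differences
of the $\phi_k$. Hence some nontrivial combination $F=\sum_{k<M}c_k\phi_k$
vanishes at all the $m_j$, with multiplicity. The function
\[
 g(m)=\frac{m^{1/2}e^mF(m)}{\prod_{j=1}^M(m_j-m)}
\]
is then holomorphic in $\Sl$ and continuous up to each side of the cut. We apply
Lemma~\ref{L} with $s=\max(\nu,1)-\frac12$ and $s'=1-s$. Thus $\kappa=0$,
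$g_0=m^{-s}$ and $\Lambda=\sin\pi s\ge|\cos\pi\nu|$. This is where the threshold
enters: $s<1$ means $\nu<3/2$.

The continuation formula
$K_\mu(te^{i\pi})+K_\mu(te^{-i\pi})=2\cos(\pi\mu)K_\mu(t)$ shows that
\[
 \phi_k(te^{i\pi})+\phi_k(te^{-i\pi})=2\cos(\pi\nu)\,\phi_k(t)
\]
with the same coefficient for all $k$. So $F$ obeys this relation too, and
\begin{equation}\label{jumpK}
 [g](t)=2i\cos(\pi\nu)\,e^{-2t}B(t)\,g(t).
\end{equation}
This gives (c).

As $m\to\infty$ with $|\arg m|\le\pi$ we have
$m^{1/2}e^m\phi_k(m)\sim\sqrt{\pi/2}\,m^k$. Hence $G=m^sg=O(|m|^{s-1})$.
Conditions (a) and (b) hold at infinity with $G_\infty=0$ and
$\gamma'=1-s>0\ge2s'-1$.

Near the origin $G$ equals $m^{\max(\nu,1)}F(m)$ times a function holomorphic at
$0$. If $\nu<1$, it is $O(|m|^{1-\nu}\log(1/|m|))$, and we take $G_0=0$ and
$\gamma=(1-\nu)/2>0=2s-1$. If $\nu\ge1$, each $m^{\nu+k}K_{\nu+k}(m)$ is a
constant plus $O(|m|^2\log(1/|m|))$, and we take $\gamma=1>2s-1$. These estimates
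are uniform in $|\arg m|\le\pi$.

Lemma~\ref{L} gives $F\equiv0$. This is impossible, because the asymptotics at
infinity show that the $\phi_k$ are linearly independent. So $\cZ_\nu$ has no
zero in $\HH^M$ for $\nu<3/2$. Hurwitz's theorem extends the conclusion to
$\nu=3/2$.

\subsection{Two and three flavors}

We use the representation of Grosswald and Ismail \cite{GI}. For $\nu\ge0$ and
$z\in\Sl$ it reads
\begin{equation}\label{GI}
 \Phi_\nu(z)=2\nu+\int_0^\infty\Big(\frac1t-\frac1{t+z}\Big)\rho(t)\,dt,\qquad
 \rho(t)=\frac{2}{\pi^2\big(J_\nu(\sqrt t)^2+Y_\nu(\sqrt t)^2\big)} .
\end{equation}
The density satisfies $\rho(0+)=0$ and $\rho=O(\sqrt t)$ at infinity. It is
increasing by Nicholson's formula \cite[\S\S13.73--13.74]{Wat}.

For $M=1$ we have $\cZ_\nu=K_\nu\ne0$. For $M=2$ we must show, by \eqref{ZD},
that $\Phi_\nu$ is injective on $\Sl$; its derivative then cannot vanish either.
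By \eqref{GI}, $\im\Phi_\nu(z)$ has the sign of $\im z$. It therefore suffices to
treat the positive axis and the two open half planes separately. Integration by
parts gives
\[
 \Phi_\nu'(z)=\int_0^\infty\frac{d\rho(t)}{t+z}.
\]
This is positive on the positive axis, and its imaginary part has a fixed strict
sign in each half plane. Integrating along segments proves injectivity. Thus
there is no zero for $M\le2$, whatever the value of $\nu$.

For $M=3$, $\cD_3[\Phi_\nu]$ is minus the second divided difference of
$\Phi_\nu$. Hence
\begin{equation}\label{three}
 \cZ_\nu(m_1,m_2,m_3)=\prod_{j=1}^3K_\nu(m_j)\,
 \int_0^\infty\frac{\rho(t)\,dt}{(t+m_1^2)(t+m_2^2)(t+m_3^2)} .
\end{equation}
The integral is $D_1[\rho/\Omega]$, the partition function of a single eigenvalue
with weight $\rho$. Let $\nu>3/2$. The functions $t^{\nu/2}J_\nu(\sqrt t)$ and
$t^{\nu/2}Y_\nu(\sqrt t)$ are $C^1$ on $[0,\infty)$, since their derivatives are
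one half of the same expressions with index $\nu-1>0$. The second function does
not vanish at $0$. So $t^{-\nu}\rho(t)$ is $C^1$ and positive on $[0,\infty)$,
and Proposition~\ref{P2} with $N=1$ provides zeros of \eqref{three} in $\HH^3$.
By \eqref{dec} there are zeros for all $M\ge3$. This completes the proof of
Theorem~\ref{T1}.\qed

\subsection{General potentials}\label{univ}

Let $w=x^\nu e^{-V}$ be as in Theorem~\ref{T3}. We need two results of Vanlessen
\cite{V2}. They hold on the scale $\epsilon_n>0$ denoted there by
$\beta_n/(4\tilde c_nn^2)$; for $V(x)=x$ one has $\epsilon_n\sim1/(4n)$. Put
\[
 L_n(z,y)=\frac{h_n(\epsilon_nz)\,\pi_{n-1}(\epsilon_ny)
 -h_{n-1}(\epsilon_nz)\,\pi_n(\epsilon_ny)}{f_{n-1}} .
\]
First, \cite[Theorem 2.10(b)]{V2}, with the Hankel functions written in terms of
$K_\nu$, states that
\begin{equation}\label{Van}
 L_n(m^2,y)\ \longrightarrow\ m^\nu y^{-\nu/2}
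 \Big(K_\nu(m)\sqrt y\,J_\nu'(\sqrt y)-mK_\nu'(m)J_\nu(\sqrt y)\Big),
\end{equation}
locally uniformly for $m\in\HH\setminus\R$ and $y\in\C$. Second, by
\cite[Theorem 2.4(d)]{V2} a suitable constant multiple of $\pi_n(\epsilon_ny)$
tends to $y^{-\nu/2}J_\nu(\sqrt y)$, locally uniformly for $y>0$. In particular
$\pi_n$ has a zero $\epsilon_ny_n$ such that $\sqrt{y_n}$ tends to the first
positive zero of $J_\nu$.

\begin{proof}[Proof of Theorem~\ref{T3}]
Orthogonality gives $\pi_n(-z)h_n(z)=\int_0^\infty\pi_n^2w\,(x+z)^{-1}dx$, so
$h_n$ has no zero in $\Sl$. The $h_l$ obey the three-term recursion of the
polynomials for $l\ge1$ \cite{AF}. With $n=N-\lceil M/2\rceil$, the functions
$h_{N-M},\dots,h_{N-1}$ therefore span the same space as the first $M$ functions
of the list $h_n,h_{n-1},zh_n,zh_{n-1},\dots$. Thus \eqref{FS} becomes
\begin{equation}\label{KD}
 \cK_N\ \propto\ \cD_M[h_{n-1}/h_n]\,\prod_{j=1}^Mh_n(z_j).
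\end{equation}

The function $L_n(z,y_n)$ is a nonzero real multiple of $h_n(\epsilon_nz)$. By
\eqref{Van} it tends to a nonzero real multiple of $m^\nu K_\nu(m)$. Likewise
$L_n(z,0)$ tends to a nonzero real multiple of $m^{\nu+1}K_{\nu+1}(m)$. Hence for
a suitable real constant $C$
\[
 \Psi_n(z):=C\,\frac{L_n(z,0)}{L_n(z,y_n)}\ \longrightarrow\ \Phi_\nu(z),
 \qquad z\in\C\setminus\R .
\]
Since $\pi_n(0)\ne0$, $\Psi_n(z)$ is a nonconstant real affine function of
$(h_{n-1}/h_n)(\epsilon_nz)$.

We need this convergence on the positive axis as well. For nonreal $z$ we have
$\cK_{n+1}(z,\bar z)>0$, and \eqref{KD} with two flavors shows that $\Psi_n$ is
nonreal off the real axis. As $\im\Phi_\nu(i)>0$, for large $n$ the function
$\Psi_n$ maps the upper half plane into itself. It is holomorphic and real on the
positive axis, so its Nevanlinna representation is
\[
 \Psi_n(z)=\re\Psi_n(i)+\int_{[-\infty,0]}\frac{1+tz}{t-z}\,d\tau_n(t),
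\]
where $\tau_n$ is a positive measure of mass $\im\Psi_n(i)$. The $\Psi_n$ are
therefore locally bounded in $\Sl$. By Vitali's theorem they converge to
$\Phi_\nu$ locally uniformly there.

By \eqref{KD}, $\cK_N(\epsilon_nz_1,\dots,\epsilon_nz_M)$ has the same zeros in
$\Sl^M$ as $\cD_M[\Psi_n]$. The latter converges locally uniformly to
$\cD_M[\Phi_\nu]$, whose zeros are those of $\cZ_\nu$ by \eqref{ZD}. The result
now follows from Theorem~\ref{T1} and Hurwitz's theorem.
\end{proof}

\section{Discussion}\label{con}

At a hard edge with $|\nu|\le3/2$, no choice of complex masses off the spectrum
makes the bosonic partition function vanish, however many flavors are present.
Above this value three flavors suffice. The two halves of the proof locate the
threshold independently. In the integral equation it is the point where
$m^{1/2-|\nu|}$ ceases to be integrable at the origin. In the pinching argument
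it is the point where the phase of $z^{\nu-1}$ on the slit plane begins to exceed
$\pi/2$.

Some questions at finite $N$ remain open. For $1\le a,b\le3/2$ Theorem~\ref{T2} is
complete: zeros are absent exactly when $M\le2N+2$. For the other exponents
$a,b\le3/2$ it leaves at most four values of $M$ undecided. Theorem~\ref{T3}
concerns compact sets of microscopic masses and fixed $M$, and says nothing about
zeros at a macroscopic distance from the edge.

It would be interesting to include massive fermions, that is, to treat the
general ratios of \cite{FS,AF}. Our comparison rests on the bound \eqref{B}, and
we do not know a substitute for it in that case. One may also ask for the
thresholds of the chiral orthogonal and symplectic ensembles, where the
determinant \eqref{FS} is not available.

\begin{thebibliography}{99}
\bibitem{DV} D. Dalmazi and J.J.M. Verbaarschot, Nucl. Phys. B {\bf 592} (2001)
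419.
\bibitem{SV} K. Splittorff and J.J.M. Verbaarschot, Phys. Rev. Lett. {\bf 90}
(2003) 041601.
\bibitem{FS} Y.V. Fyodorov and E. Strahov, J. Phys. A {\bf 36} (2003) 3203.
\bibitem{AF} G. Akemann and Y.V. Fyodorov, \emph{Universal random matrix
correlations of ratios of characteristic polynomials at the spectral edges},
Nucl. Phys. B {\bf 664} (2003) 457, hep-th/0304095.
\bibitem{V1} M. Vanlessen, \emph{Universal behavior for averages of
characteristic polynomials at the origin of the spectrum}, Commun. Math. Phys.
{\bf 253} (2005) 535, math-ph/0306078.
\bibitem{V2} M. Vanlessen, \emph{Strong asymptotics of Laguerre-type orthogonal
polynomials and applications in random matrix theory}, Constr. Approx. {\bf 25}
(2007) 125, math/0504604.
\bibitem{FA} Y.V. Fyodorov and G. Akemann, JETP Lett. {\bf 77} (2003) 438,
cond-mat/0210647.
\bibitem{LY} T.D. Lee and C.N. Yang, Phys. Rev. {\bf 87} (1952) 410.
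\bibitem{HJV} M.A. Halasz, A.D. Jackson and J.J.M. Verbaarschot, Phys. Lett. B
{\bf 395} (1997) 293.
\bibitem{Wat} G.N. Watson, \emph{A Treatise on the Theory of Bessel Functions},
2nd ed., Cambridge University Press, 1944.
\bibitem{NZ} T. Newton and J. Zeng, \emph{Extended Tur\'an stability of Bessel
polynomials via Wronskians and generalized gamma convolutions},
arXiv:2612.03642.
\bibitem{GL} A.A. Gonchar and G. L\'opez Lagomasino, Math. USSR Sbornik {\bf 34}
(1978) 449.
\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American
Mathematical Society, 1975.
\bibitem{BY} L. Baratchart and M. Yattselev, \emph{Convergent interpolation to
Cauchy integrals over analytic arcs}, Found. Comput. Math. {\bf 9} (2009) 675;
\emph{Convergent interpolation to Cauchy integrals over analytic arcs with
Jacobi-type weights}, arXiv:0911.3850.
\bibitem{Boyd} W.G.C. Boyd, \emph{Stieltjes transforms and the Stokes
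phenomenon}, Proc. R. Soc. Lond. A {\bf 429} (1990) 227.
\bibitem{Eh} T. Ehrhardt, Adv. Math. {\bf 225} (2010) 3088, arXiv:1001.2340.
\bibitem{GI} E. Grosswald, Z. Wahrsch. Verw. Gebiete {\bf 36} (1976) 103;
M.E.H. Ismail, Ann. Probab. {\bf 5} (1977) 582.
\end{thebibliography}

\end{document}
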